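# How many partial-transpose moments certify thermal entanglement in a spin chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moments of the partial transpose can be measured to any order with a fixed quantum memory, and on a four-qubit thermal XX chain seven of them come close to the exact partial-transpose threshold. We ask how many exactly known moments are needed when the chain is long and the temperature is fixed. For the open XX chain with $n$ sites, a transverse field and a central cut, the answer is $\Theta(\sqrt n)$ below the saturation field, $\Theta(n^{2/3})$ at it, and $\Theta(\log n)$ above it. This holds whenever the negativity stays bounded away from zero, which includes every inverse temperature $\beta\ge0.53$. The lower bounds apply to every criterion based only on these moments, because a state diagonal in a product basis reproduces them exactly. The upper bounds follow from a theorem for all nearest-neighbour chains with bounded local dimension and interactions. At fixed temperature and with negativity bounded below, $O(n)$ moments always suffice for such chains, whereas earlier general guarantees were exponential in $n$.

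## 1 Introduction

A bipartite state $\rho$ is entangled if its partial transpose $\rho^{T_B}$ has a negative eigenvalue [1, 2]. Such states are called NPT and the others PPT. The negativity $\mathcal N$ is the sum of the moduli of the negative eigenvalues. Experiments probe this spectrum through the partial-transpose (PT) moments and their Hankel matrices,

$$p_k=\operatorname{Tr}\big[(\rho^{T_B})^k\big],\qquad B_r=[p_{a+b+1}]_{a,b=0}^{r}.\tag{1}$$

Every PPT state has $B_r\succeq0$, so a negative eigenvalue of $B_r$ certifies entanglement [3–5].

Huang, Wang, Yuan and Zhang [6] showed that $p_2,\dots,p_K$ can be measured on an $n$-qubit state with $2n+1$ active qubits for any $K$. They illustrated the benefit of high orders on a four-qubit thermal XX chain, which becomes NPT at inverse temperature $\beta\simeq0.394$. The tests through $p_3$, $p_5$ and $p_7$ detect it from $\beta\simeq1.433$, $0.686$ and $0.436$. Once memory no longer limits the order, it is natural to ask what order the same example requires when the chain is long.

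The known guarantees are algebraic. In total dimension $D$, the first $D$ moments decide the PPT property [5]. Miller and Eisert [7] showed that the Hankel test decides it at order $2N-1$ if $\rho^{T_B}$ has $N$ distinct eigenvalues. This gives linear order for depolarized GHZ states, but only an exponential bound for a general Gibbs state. Moment tests have also been analysed for random states [8] and used numerically to bound the negativity of spin chains [9]. Vermersch et al. [10] reconstructed PT moments of fixed order from local data and detected entanglement in finite thermal chains. These works do not determine how the required order grows with the size of a thermal system.

The growth comes from a competition between the bulk and the cut. Raising $\rho^{T_B}$ to the power $k$ cools the two halves to inverse temperature $k\beta$. The bulk contributes its partition function at that temperature, and the cut contributes a factor of at most $e^{O(k)}$. If the low-energy modes have dynamical exponent $z$, the logarithm of the bulk factor is of order $nk^{-1/z}$. The two contributions balance at $k\sim n^{z/(z+1)}$.

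We prove that this balance bounds the required order for every nearest-neighbour chain with bounded interactions and local dimension, at fixed temperature and with negativity bounded below. For the XX chain in a transverse field we prove that it is sharp. Below a constant multiple of this order, a classical state has exactly the same PT moments as the entangled Gibbs state.

## 2 Results

### 2.1 Certification order

Let $K_{\rm Han}(\rho)$ be the least $2r+1$ for which $B_r$ is not positive semidefinite. Let $K_{\rm opt}(\rho)$ be the least $K$ for which no separable state on the same space has the moments $p_1,\dots,p_K$ of $\rho$. This is the order needed by the best possible criterion, in the sense of Yu, Imai and Gühne [4]. Clearly $K_{\rm opt}\le K_{\rm Han}$.

A *classical twin of order $K$* is a state on the same space that is diagonal in a product basis and has the same $p_1,\dots,p_K$ as $\rho$. If one exists, then $K_{\rm opt}>K$.

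Throughout, $\rho=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$, and the moments are those of the whole system.

### 2.2 Sharp scaling for the XX chain

For even $n$, consider

$$H=\sum_{i=1}^{n-1}(X_iX_{i+1}+Z_iZ_{i+1})+h\sum_{i=1}^nY_i,\tag{2}$$

with $A$ the left half and $B$ the right half. The example of [6] is $n=4$, $h=0$. Define

$$f(n)=\begin{cases}n^{1/2},&|h|<2,\\ n^{2/3},&|h|=2,\\ \log n,&|h|>2.\end{cases}\tag{3}$$

**Theorem 1 (Certification order of the XX chain).** *Fix $h\in\mathbb R$ and $\beta>0$.*

*(a) There is $c>0$ such that, for all large even $n$, the Gibbs state of (2) has a classical twin of order $\lfloor cf(n)\rfloor$.*

*(b) If $\liminf_n\mathcal N>0$, then both $K_{\rm opt}$ and $K_{\rm Han}$ are $\Theta(f(n))$.*

*(c) The hypothesis of (b) holds for every $h$ when $\beta\ge0.53$.*

In particular, at the value $\beta=1.2$ used in [6], the zero-field chain needs $\Theta(\sqrt n)$ moments. The Hankel test is optimal up to a constant factor in all three regimes.

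The gapless lower bounds have four steps:

1. The negative eigenvalues contribute an exponentially small fraction of each high odd moment.
2. Up to a very small error, the moments factor into those of a shorter chain and a bulk partition function.
3. The bulk factor prevents any polynomial of low degree from suppressing the positive spectrum.
4. A topological argument converts the resulting Hankel positivity into a list of exactly $2^n$ non-negative eigenvalues.

Supplementary Notes 2–4 give the proofs.

### 2.3 An upper bound for all nearest-neighbour chains

Let $H=\sum_{i=1}^{n-1}H_{i,i+1}$ act on sites of dimension $d$, with $\|H_{i,i+1}\|\le J$. Translation invariance is not assumed. Cut the chain at any bond $H_\partial$ and write $H=H_0+H_\partial$, where $H_0=H_A+H_B$ has ground energy $E_0$. Set

$$\psi(t)=\log\operatorname{Tr}e^{-t(H_0-E_0)},\qquad \kappa=\min_{m=1,2,\dots}\big[m+\psi(m\beta)\big].\tag{4}$$

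The function $\psi$ is non-negative, non-increasing and convex, and $\kappa\le1+n\log d$.

**Theorem 2 (Thermodynamic upper bound).** *Fix $d$, $J$, $\beta>0$ and $\delta>0$. There is a constant $C$ such that every such chain whose Gibbs state is NPT satisfies*

$$K_{\rm Han}\le C\,\kappa\,\mathcal N^{-1/2-\delta}.\tag{5}$$

Thus $O(n)$ moments suffice when the negativity is bounded below, and polynomially many suffice when it is inverse polynomial. The exponent of $n$ cannot be lowered. For every $\varepsilon>0$, Supplementary Note 3 gives chains with site-dependent fields, constant negativity and $K_{\rm opt}=\Omega(n^{1-\varepsilon})$.

The main step shows that constant negativity forces a negative eigenvalue whose modulus is a constant fraction of the largest eigenvalue of $\rho^{T_B}$. A Chebyshev polynomial then isolates it. The proof is in Supplementary Note 1.

### 2.4 Classical twins beyond the solvable chain

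Now let $H=H_A+H_B+H_\partial$ be any finite bipartite Hamiltonian, with $\psi$ as in (4). Write

$$H_\partial=-\sum_\alpha J_\alpha\,a_\alpha\otimes b_\alpha,\qquad \|a_\alpha\|=\|b_\alpha\|=1,\quad J_\alpha\ge0,\quad J_\partial=\sum_\alpha J_\alpha .$$

We call $H$ *stoquastic* [11] if, in some product basis, the off-diagonal entries of $H_A$ and $H_B$ and all entries of $H_\partial$ are real and non-positive. The condition on the diagonal of $H_\partial$ can always be met by subtracting a constant.

**Theorem 3 (Stoquastic lower bound).** *Let $H$ be stoquastic and $K\ge1$. If*

$$\psi((k-1)\beta)-2\psi(k\beta)+\psi((k+1)\beta)\ge10K(1+\beta J_\partial)\qquad(1\le k\le2K),\tag{6}$$

*then the Gibbs state has a classical twin of order $K$.*

For example, take a translation-invariant, finite-range interaction with stoquastic terms on a cube of $n$ sites in any dimension, cut in half. Suppose its pressure $\lim n^{-1}\log\operatorname{Tr}e^{-tH}$ is strictly convex in $t$, as it is for non-trivial interactions [12]. For fixed $\beta$ and $K$, the left side of (6) is then of order $n$, while $J_\partial=o(n)$. Hence no fixed order certifies such a system once it is large.

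The sign condition cannot be dropped. Take $d=4$ and let $H$ be a sum of swap operators on disjoint bonds, one of which crosses the cut. As $\beta\to\infty$, that pair approaches the antisymmetric Werner state, which has $p_3=-1/144$. The other pairs multiply $p_3$ by a positive number. At large fixed $\beta$, order three therefore suffices for every $n$.

**Table 1. Moment order needed to certify NPT entanglement.** The last four rows assume fixed $\beta$, bounded local dimension and interactions, and negativity bounded away from zero.

| States | Sufficient | Necessary |
|---|---|---|
| Any NPT state of $n$ qubits [5] | $2^n$ | — |
| Gibbs states of nearest-neighbour chains | $O(\kappa)$, at most $O(n)$ | $\Omega(n^{1-\varepsilon})$ for some chains |
| XX chain, $\lvert h\rvert<2$ | $O(n^{1/2})$ | $\Omega(n^{1/2})$ |
| XX chain, $\lvert h\rvert=2$ | $O(n^{2/3})$ | $\Omega(n^{2/3})$ |
| XX chain, $\lvert h\rvert>2$ | $O(\log n)$ | $\Omega(\log n)$ |

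## 3 Discussion

The rapid convergence seen on four qubits does not persist at fixed order. For $\beta\ge0.53$, certifying the zero-field chain from its PT moments takes $\Theta(\sqrt n)$ layers of the streaming circuit. A direct permutation measurement of that order would hold $\Theta(n^{3/2})$ qubits, so the order-independent memory of [6] gives a polynomial saving in width.

The required order also reflects the ground-state phase. The XX chain has no transition at positive temperature. Nevertheless, at one fixed temperature, the scaling changes at the quantum critical field $|h|=2$.

The obstruction is the entropy of the bulk, and discarding the bulk removes it. In the setting of Theorem 2, if the negativity is bounded below, the reduced state on a bounded window around the cut is already NPT (Supplementary Note 1). A bounded number of its moments then suffices. For these states it is better to measure the window than the whole chain.

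All results concern exact moments. The lower bounds therefore hold at any precision. The upper bounds are not bounds on copy complexity, since the moments of a long thermal chain are exponentially small. The sharp gapless lower bound uses free fermions, and we do not know whether the law $n^{z/(z+1)}$ holds for interacting critical chains such as the Heisenberg antiferromagnet.

## 4 Methods

### 4.1 Notation

The letters $c$ and $C$ denote positive constants that may change between lines. They depend only on the fixed parameters $d,J,\beta,h,\delta$. A Hermitian operator is split as $S=S_+-S_-$ into its positive and negative parts. Define

$$R=(e^{-\beta H})^{T_B},\qquad R_0=e^{-\beta(H_A+H_B^T)},\qquad R=R_0^{1/2}\,W R_0^{1/2},\qquad m_k=\operatorname{Tr}R^k.\tag{7}$$

Then $p_k=m_k/m_1^k$, and $m_0$ is the total dimension. Adding a constant to $H_0$ rescales $R$ and $R_0$ together and leaves $W$ unchanged.

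### 4.2 Expansion in the coupling across the cut

Expand each of the $k$ factors of $R^k$ in a Dyson series in $H_\partial$. Every term is a tensor product across the cut, and transposition reverses the order of the operators on $B$ within each factor. With $t=k\beta$, this gives

$$\frac{m_k}{\operatorname{Tr}e^{-tH_0}}=\sum_{j\ge0}\int\mathcal C_A\,\mathcal C_B\,d\nu_j .\tag{8}$$

Here $\nu_j$ is a positive measure on the labels and times of $j$ insertions. It has mass $(tJ_\partial)^j/j!$ and does not depend on $H_A$ or $H_B$. The correlator $\mathcal C_A$ is

$$\mathcal C_A=\frac{\operatorname{Tr}\big[e^{-\tau_0H_A}a_{\alpha_1}e^{-\tau_1H_A}\cdots a_{\alpha_j}e^{-\tau_jH_A}\big]}{\operatorname{Tr}e^{-tH_A}},\qquad\tau_i\ge0,\quad\sum_i\tau_i=t.\tag{9}$$

The correlator $\mathcal C_B$ has the same form, with $H_B^T$, the operators $b_\alpha^T$, and its own order and times. Hölder's inequality gives $|\mathcal C_A|,|\mathcal C_B|\le1$.

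If $H$ is stoquastic, $e^{-\tau H_0}$ and $-H_\partial$ have non-negative entries, and so does every order of the Dyson series. Partial transposition only permutes entries. Hence $R_0$ and $V=R-R_0$ have non-negative entries. Together with (8), and in the normalization $E_0=0$, this yields

$$e^{\psi(k\beta)}\le m_k\le e^{\psi(k\beta)+k\beta J_\partial}.\tag{10}$$

### 4.3 Free-fermion form of the XX chain

Single-site unitaries do not change the PT spectrum. Using them, we may take $h\ge0$ and write (2), up to a constant, as

$$H=-2\sum_i(\sigma_i^+\sigma_{i+1}^-+\sigma_i^-\sigma_{i+1}^+)+2h\sum_i\sigma_i^+\sigma_i^-,\qquad\sigma^+=|1\rangle\langle0|.\tag{11}$$

Let $H_\partial$ be the central hopping term. Then $H$ is stoquastic and $J_\partial=4$.

Each half has $L=n/2$ sites. Apply the Jordan–Wigner transformation [13] to each half, starting at the cut. The mode energies are $\epsilon(\theta_j)$ for $1\le j\le L$, where

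$$\epsilon(\theta)=2h-4\cos\theta,\qquad\theta_j=\frac{\pi j}{L+1},\qquad\psi(t)=2\sum_{j=1}^L\log\big(1+e^{-t|\epsilon(\theta_j)|}\big).\tag{12}$$

The operator $\sigma^-$ next to the cut becomes an annihilation operator with mode amplitudes $\sqrt{2/(L+1)}\,\sin\theta_j$.

### 4.4 Classical results used

*Gauss quadrature* [14]. If $[m_{a+b}]_{a,b=0}^K$ and $[m_{a+b+1}]_{a,b=0}^K$ are positive definite, there are $t_j,w_j>0$ with $m_k=\sum_{j=0}^Kw_jt_j^k$ for $0\le k\le2K+1$.

*Chebyshev's extremal inequality* [15]. If a polynomial of degree at most $K$ is bounded by $1$ on $[0,1]$, then its modulus at $x\ge1$ is at most $T_K(2x-1)\le(4x)^K$, where $T_K$ is the Chebyshev polynomial.

*Periodic trapezoidal rule* [16]. If a $2\pi$-periodic function is analytic and bounded by $b$ in $|\operatorname{Im}\theta|<\sigma$, then its average over the points $2\pi j/N$ differs from its mean by at most $2b/(e^{\sigma N}-1)$.

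# Supplementary Information

## Supplementary Note 1. Proof of the upper bound

Call an interval of sites *central* if it contains both sites next to the cut. For $x\ge1$, let $\|O\|_{(x)}$ be the minimum of $\sum_Ix^{|I|}\|O_I\|$ over decompositions $O=\sum_IO_I$ with $O_I$ supported on a central interval $I$.

This norm is submultiplicative and dominates the operator norm. Partial transposition increases $\|O_I\|$ by a factor of at most $d^{|I|}$, so $\|O^{T_B}\|_{(x)}\le\|O\|_{(dx)}$.

The first lemma is a form of Araki's imaginary-time locality estimate [17]. Such estimates also underlie recent work on thermal entanglement [18].

**Lemma S1 (Locality).** *Let $G$ be a nearest-neighbour Hamiltonian with bonds of norm at most $J$, and let $O$ be supported on a central interval of length $w$. For real $s$,*

$$\|e^{sG}Oe^{-sG}\|_{(x)}\le\|O\|\,(xe^{2J|s|})^w\exp\big[2x(e^{2J|s|}-1)\big].\tag{S1}$$

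*Moreover, $\|W\|_{(x)}\le C_x$, where $C_x$ depends only on $x,d,J,\beta$.*

*Proof.* Commuting with $G$ sends an operator of norm one on an interval of length $w$ to a sum of at most three operators. One lies on the same interval and has norm at most $2Jw$. The others lie on intervals of length $w+1$ and have norm at most $2J$ each.

The $j$-fold commutator therefore has weighted norm at most $\|O\|\,\mathcal D^jx^w$, where $\mathcal D=2Jx\,\partial_x+4Jx$. The function $(xe^{2Js})^w\exp[2x(e^{2Js}-1)]$ is entire and solves $\partial_sF=\mathcal DF$ with $F|_{s=0}=x^w$. Comparing Taylor series proves (S1).

By (7), $W^{T_B}=e^{\beta H_0/2}e^{-\beta H}e^{\beta H_0/2}$. This is the ordered exponential of $-e^{sH_0}H_\partial e^{-sH_0}$ over $|s|\le\beta/2$. Submultiplicativity and (S1) bound its $(dx)$-norm. ∎

Fix a constant $\Gamma\ge2$, depending only on $d,J,\beta$, with $\|W\|\le\Gamma-1$. The state is NPT exactly when $y=-\lambda_{\min}(W)$ is positive.

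**Lemma S2 (A large negative eigenvalue).** *If $y>0$ and $0<\delta\le1$, then*

$$c\,y^{1+\delta}\le\mathcal N\le e^{\beta J}y,\qquad-\lambda_{\min}(R)\ge c\,y^{1+\delta}\|R_0\|.\tag{S2}$$

*Proof.* The traces of $R$ and $R_0$ agree within a factor $e^{\beta J}$. Since $R\succeq-yR_0$, we have $\operatorname{Tr}R_-\le y\operatorname{Tr}R_0$. This gives the upper bound on $\mathcal N$.

Let $x\ge2$, to be chosen below, and put $\ell=\lceil\log_x(4C_x/y)\rceil$. Decompose $W$ into Hermitian terms as in Lemma S1. The terms with $|I|>\ell$ have total norm at most $y/4$. The remaining terms act on one central interval of length at most $2\ell$. On that interval their sum has a unit eigenvector $v$ with eigenvalue at most $-3y/4$.

For a basis vector $e$ on the same interval, set $O=|v\rangle\langle e|\otimes\mathbb 1$ and $P_e=O^\dagger O$. Then $O^\dagger WO\preceq-\frac y2P_e$. The operator $\tilde O=R_0^{-1/2}OR_0^{1/2}$ therefore satisfies

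$$\tilde O^\dagger R\,\tilde O\preceq-\tfrac y2\,R_0^{1/2}P_eR_0^{1/2}.\tag{S3}$$

By (S1) with weight $1$, we have $\|\tilde O\|\le C_0^\ell$ for a constant $C_0\ge1$ independent of $x$.

The projectors $P_e$ sum to the identity, and there are at most $d^{2\ell}$ of them. Let $\Omega$ be a top unit eigenvector of $R_0$, and choose $e$ with $\langle\Omega|P_e|\Omega\rangle\ge d^{-2\ell}$. Evaluating (S3) on $\Omega$ gives

$$-\lambda_{\min}(R)\ge\tfrac y2(dC_0)^{-2\ell}\|R_0\|.$$

If we choose $e$ with $\operatorname{Tr}(P_eR_0)\ge d^{-2\ell}\operatorname{Tr}R_0$ instead, the trace of (S3) gives

$$-C_0^{2\ell}\operatorname{Tr}R_-\le\operatorname{Tr}(R\,\tilde O\tilde O^\dagger)\le-\tfrac y2d^{-2\ell}\operatorname{Tr}R_0.\tag{S4}$$

Take $x=(dC_0)^{2/\delta}$. Then $(dC_0)^{-2\ell}=x^{-\delta\ell}\ge\big(y/(4xC_x)\big)^\delta$, and both lower bounds follow. ∎

*Proof of Theorem 2.* The negativity is bounded above by a constant, so we may assume $\delta\le1$. Normalize $E_0=0$ and put $\hat R=R/\Gamma$. Its spectrum lies in $[-1,1]$, and Hölder's inequality applied to (7) gives $\operatorname{Tr}|\hat R|^k\le e^{\psi(k\beta)}$. By Lemma S2, $\hat R$ has an eigenvalue $-u$ with $u\ge c\,\mathcal N^{1+\delta}$.

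Let $m$ attain the minimum in (4), and let $q(x)=x^mT_j(1-2x)$. We have $|q(x)|\le x^m$ on $[0,1]$, and

$$T_j(1+2u)\ge\tfrac12(1+2\sqrt u)^j\ge\tfrac12e^{j\sqrt u}.$$

Every negative eigenvalue contributes a non-positive term to $\operatorname{Tr}[\hat R\,q(\hat R)^2]$. Keeping only the term from $-u$ gives

$$\operatorname{Tr}[\hat R\,q(\hat R)^2]\le e^{\psi(m\beta)}-\tfrac14u^{2m+1}e^{2j\sqrt u}.$$

The right side is negative for some $j\le C\kappa\,u^{-1/2}\log(e/u)$. The left side is a positive multiple of a value of the quadratic form of $B_{m+j}$. Hence

$$K_{\rm Han}\le2(m+j)+1\le C\kappa\,u^{-1/2-\delta/4}\le C\kappa\,\mathcal N^{-1/2-\delta}.\qquad∎$$

**A bounded window is NPT.** Suppose $\mathcal N$ is bounded below, and allow the constants to depend on that bound. Then $\ell$ is bounded, $\|\tilde O\|_{(2d)}\le C$, and (S4) gives $\operatorname{Tr}(\rho^{T_B}\tilde O\tilde O^\dagger)\le-c$. Dropping the terms of $\tilde O$ with $|I|>w$ changes $(\tilde O\tilde O^\dagger)^{T_B}$ by at most $C2^{-w}$ in operator norm. For a large constant $w$, a positive operator on at most $2w$ sites thus has negative expectation in $\rho^{T_B}$. The reduced state on those sites is NPT.

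## Supplementary Note 2. Construction of classical twins

For $0<\eta\le1$, call positive numbers $m_0,\dots,m_{2K+1}$ *$\eta$-positive* if

$$[m_{a+b+s}]_{a,b=0}^K\succeq\eta\operatorname{diag}(m_{2a+s})\qquad(s=0,1).\tag{S5}$$

This property is unchanged under $m_k\mapsto\lambda^km_k$ for $\lambda>0$.

It is also stable. After normalization to unit diagonal, both matrices have entries at most $1$. Relative changes of at most $\eta/(2K+2)$ in the $m_k$ therefore perturb them by at most $\eta/2$ in norm, and leave the sequence $\eta/4$-positive.

Hankel positivity gives a measure with real weights, whereas a spectrum needs integer multiplicities. The next lemma supplies them. Its topological step is in the spirit of existence proofs for equal-weight quadrature [19, 20].

**Lemma S3 (Integer multiplicities).** *Let $K\ge1$, and let $m_0,\dots,m_{2K+1}$ be $\eta$-positive with $m_0$ an integer. Suppose that*

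$$m_k\ge\eta^{-1}64^K\,m_{2K}^{k/(2K)}\qquad(0\le k\le K).\tag{S6}$$

*Then there are $m_0$ non-negative numbers whose power sums of orders $1,\dots,K$ are $m_1,\dots,m_K$.*

*Proof.* Rescale so that $m_{2K}=1$, and write $\gamma(x)=(1,x,\dots,x^K)$. Choose $x_0,\dots,x_K\in[0,1]$ to maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials satisfy $|\ell_i|\le1$ on $[0,1]$, and hence $|\ell_i(x)|\le(4x)^K$ for $x\ge1$. Also $\gamma(x)=\sum_i\ell_i(x)\gamma(x_i)$.

First set aside $N=2\cdot4^K$ copies of each $x_i$. That is, define $\tilde m_k=m_k-N\sum_ix_i^k$ for $k\le K$, and $\tilde m_k=m_k$ for $k>K$. By (S6), the relative change is at most $N(K+1)\eta\,64^{-K}\le\eta/(2K+2)$. Gauss quadrature therefore gives $\tilde m_k=\sum_{j=0}^Kw_jt_j^k$ with $w_j,t_j>0$.

The fractional parts of the weights contribute

$$\sum_j(w_j-\lfloor w_j\rfloor)\gamma(t_j)=\sum_ie_i\gamma(x_i),\qquad e_i=\sum_j(w_j-\lfloor w_j\rfloor)\ell_i(t_j).$$

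Nodes $t_j\le1$ contribute at most $K+1$ to $|e_i|$. The other nodes contribute at most $4^K\sum_jw_jt_j^{2K}=4^K$. The sum $\sum_ie_i$ is an integer because $\tilde m_0$ is.

Define $F:[0,1]^K\to\mathbb R^K$ by

$$F_i(s)=\sum_{j=1}^K\ell_i\big(x_0+s_j(x_j-x_0)\big),\qquad1\le i\le K.$$

Changing $s_j$ from $0$ to $1$ adds the $j$th unit vector to $F$. Thus $F(s)-s$ agrees on opposite faces of the cube, and $F$ induces a map of $\mathbb R^K/\mathbb Z^K$ homotopic to the identity. This map has degree one and is therefore surjective.

It follows that there are $y_1,\dots,y_K\in[0,1]$ for which $n_i=e_i-\sum_j\ell_i(y_j)$ is an integer for $1\le i\le K$. Since $\sum_{i=0}^K\ell_i=1$, the same holds for $i=0$. Moreover, $|n_i|\le2K+1+4^K\le N$. We obtain

$$(m_0,\dots,m_K)=\sum_j\lfloor w_j\rfloor\gamma(t_j)+\sum_j\gamma(y_j)+\sum_i(N+n_i)\gamma(x_i).$$

All coefficients are non-negative integers, and the zeroth coordinate shows that they sum to $m_0$. ∎

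For $m_k=\operatorname{Tr}R^k$, divide these numbers by $m_1$ and place them on the diagonal. The result is a classical twin of order $K$.

For stoquastic $H$ with $E_0=0$, inequality (10) and the monotonicity of $\psi$ give

$$\log m_k-\tfrac k{2K}\log m_{2K}\ge\tfrac12\psi(K\beta)-K\beta J_\partial\qquad(0\le k\le K).$$

So a twin of order $K$ exists whenever $(m_k)$ is $\eta$-positive and

$$\tfrac12\psi(K\beta)\ge K(\beta J_\partial+\log64)+\log(1/\eta).\tag{S7}$$

*Proof of Theorem 3.* Let $\Delta$ be the right side of (6). For $a\ne b$ we have $1\le a+b+s\le2K$. Inequality (10) and the convexity of $\psi$ give

$$\frac{m_{a+b+s}}{\sqrt{m_{2a+s}m_{2b+s}}}\le e^{2K\beta J_\partial-\Delta/2}\le e^{-5K}.$$

By diagonal dominance, the sequence is $\frac12$-positive. Condition (6) at $k=K+1$ and the monotonicity of $\psi$ give $\psi(K\beta)\ge\psi(K\beta)-\psi((K+1)\beta)\ge\Delta$. This implies (S7) with $\eta=\frac12$. ∎

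## Supplementary Note 3. Proof of the gapless lower bounds

Theorem 3 does not reach the sharp order for gapless chains, so a finer argument is needed.

Let $0\le h\le2$. Put $z=1$ if $h<2$ and $z=2$ if $h=2$. For a large constant $\Lambda$, set

$$K=\big\lfloor(n/\Lambda)^{z/(z+1)}\big\rfloor,\qquad\text{so that}\qquad nK^{-1/z}\ge\Lambda K.\tag{S8}$$

We first fix $\Lambda$ and then let $n\to\infty$. The constants $c,C$ do not depend on $\Lambda$.

**Lemma S4 (Suppression of the negative spectrum).** *For a stoquastic nearest-neighbour chain and every odd $k$,*

$$\operatorname{Tr}R_-^k\le\mu^k\operatorname{Tr}R_+^k,\qquad\mu=\frac{\Gamma-1}{\Gamma+1}<1.$$

*Proof.* Since $V=R_0^{1/2}(W-\mathbb 1)R_0^{1/2}$, we have $\pm V\preceq\Gamma R_0$. Hence $R=R_0+V\succeq(1\pm\Gamma^{-1})V$ for both signs. Monotonicity of the ordered eigenvalues gives

$$\operatorname{Tr}R_+^k\ge(1+\Gamma^{-1})^k\operatorname{Tr}V_+^k,\qquad\operatorname{Tr}R_-^k\le(1-\Gamma^{-1})^k\operatorname{Tr}V_-^k.$$

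The entries of $V$ are non-negative, so $\operatorname{Tr}V^k\ge0$. For odd $k$ this says $\operatorname{Tr}V_-^k\le\operatorname{Tr}V_+^k$. ∎

We now use the energy normalization of (11). Let $R'$ and $m_k'$ belong to the shorter chain whose halves have $L'=\lfloor L/2\rfloor$ sites. Put $M=2(L-L')\ge n/2$ and

$$\omega_j=\epsilon(2\pi j/M),\qquad Q_k=\prod_{j=1}^M\big(1+e^{-k\beta\omega_j}\big).$$

The next lemma is a factorization of the kind considered at fixed order in [10]. Here its error must be controlled up to the growing order $2K+1$.

**Lemma S5 (Factorization).** *For large $\Lambda$ and $n$, and for $0\le k\le2K+1$,*

$$\Big|\frac{m_k}{m_k'Q_k}-1\Big|\le e^{(C-c\Lambda)K}.$$

*Proof.* The case $k=0$ is an identity. Let $k\ge1$, $t=k\beta$ and $\zeta=e^{-t\epsilon(\theta)}$.

We first show that, in a strip $|\operatorname{Im}\theta|\le\sigma=cK^{-1/z}$, either $\operatorname{Re}\zeta\ge0$ or $|\zeta|\le\frac12$. For $z=1$ and small $c$, we have $|\operatorname{Im}t\epsilon|\le4t\sinh\sigma\le\pi/2$. For $z=2$, write $t\epsilon=(p+iq)^2$ with $p+iq=\sqrt{8t}\sin(\theta/2)$. Small $c$ ensures $|q|\le\frac14$. If $|p|\le2$, then $|\operatorname{Im}t\epsilon|\le1$. Otherwise $\operatorname{Re}t\epsilon\ge3$.

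Thus $\operatorname{Re}(1+\zeta)\ge\frac12$ and $|1+\zeta|\ge\frac12\max(1,|\zeta|)$ throughout the strip. The even periodic functions

$$\varphi(\theta)=\log(1+\zeta),\qquad F_\tau(\theta)=\frac{2\sin^2\theta\;e^{-\tau\epsilon(\theta)}}{1+\zeta}\quad(0\le\tau\le t)$$

are therefore analytic there, and bounded by $CK$. By the trapezoidal rule and (S8), their averages on grids of at least $n/2$ points are within $\varepsilon_0=CKe^{-c\Lambda K}$ of their means.

Let $\mathcal Z_L$ be the partition function of one half at inverse temperature $t$, and let $\bar\varphi$ be the mean of $\varphi$. Grids of $2L+2$ and $M$ points give

$$\log\mathcal Z_L=(L+1)\bar\varphi-\tfrac12[\varphi(0)+\varphi(\pi)]+O(n\varepsilon_0),\qquad\log Q_k=M\bar\varphi+O(n\varepsilon_0).$$

The first formula also holds for $L'$. Hence

$$\big|\log\big(\mathcal Z_L^2/(\mathcal Z_{L'}^2Q_k)\big)\big|\le Cn\varepsilon_0.\tag{S9}$$

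It remains to compare the ratios (8) for the two chains. By Wick's theorem, a correlator (9) with $j$ insertions vanishes for odd $j$ and is a Pfaffian of two-point functions for even $j$. Each non-zero two-point function has the form

$$G_L(\tau)=\frac1{L+1}\sum_{i=1}^LF_\tau(\theta_i),\qquad0\le\tau\le t.$$

This is the average of $F_\tau$ on a grid of $2L+2$ points. Hence $|G_L-G_{L'}|\le2\varepsilon_0$.

Interpolate by $(1-\lambda)G_L+\lambda G_{L'}$ for $0\le\lambda\le1$. If $a$ and $a'$ are the annihilation operators at the ends of the two half-chains, this is the two-point function of $\sqrt{1-\lambda}\,a+\sqrt\lambda\,a'$ in the union of the two fermion systems. That operator has norm one. The interpolated Pfaffian and all its principal sub-Pfaffians are thus correlators of the form (9), and have modulus at most $1$.

The derivative of a Pfaffian with respect to an entry is a signed principal sub-Pfaffian. So each correlator changes by at most $2\varepsilon_0\binom j2$. Summing (8) with $J_\partial=4$ gives

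$$\Big|\frac{m_k}{\mathcal Z_L^2}-\frac{m_k'}{\mathcal Z_{L'}^2}\Big|\le2\varepsilon_0(4t)^2e^{4t}.$$

By (10), $m_k'/\mathcal Z_{L'}^2\ge1$. Combine this with (S9), using $t\le3K\beta$ and $n\le e^K$ for large $n$. ∎

Next we count low-energy modes. For $0<u\le1$, the set where $u\le\epsilon(\theta)\le2u$ contains a subinterval of $[0,\pi]$ of length at least $u^{1/z}/4$. This holds because $\epsilon$ is $4$-Lipschitz, and $\sqrt\epsilon$ is $\sqrt2$-Lipschitz when $h=2$. Consequently,

$$\#\{j:u\le\omega_j\le2u\}\ge c\,nu^{1/z}-1.\tag{S10}$$

The same count holds for the energies in (12). Taking $u=1/K$ gives

$$\psi(K\beta)\ge c\Lambda K.\tag{S11}$$

Fix $s\in\{0,1\}$. For $0\le a\le K$, define unit vectors

$$v_a=\bigotimes_{j=1}^M\big(\cos\alpha_j(a),\ \sin\alpha_j(a)\big),\qquad\alpha_j(a)=\arctan e^{-(a+s/2)\beta\omega_j}.$$

They satisfy $\langle v_a,v_b\rangle=Q_{a+b+s}/\sqrt{Q_{2a+s}Q_{2b+s}}$.

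**Lemma S6 (Dual vectors).** *For large $\Lambda$, there are unit vectors $\xi_0,\dots,\xi_K$ with $\xi_a\perp v_b$ for $b\ne a$ and*

$$\chi_a:=\langle\xi_a,v_a\rangle\ge\exp\Big[-\frac{C(a+1)}{\sqrt{\Lambda r_a^{1/z}}}\Big],\qquad r_a=\frac{K+1}{a+1}\ge1.$$

*Proof.* Fix $a$, and consider the modes with $1\le(a+1)\omega_j\le2$. By (S10), they contain $K$ disjoint groups of size at least $c\Lambda r_a^{1/z}$. Assign one group to each $b\ne a$.

For these modes, $\alpha_j$ is decreasing, and for real $0\le b\le2a+1$,

$$-\alpha_j'(b)=\frac{\beta\omega_j}{2\cosh[(b+s/2)\beta\omega_j]}\ge\frac{\beta}{2(a+1)\cosh4\beta}.$$

Since $\cos^2x\le e^{-x^2}$ for $|x|\le\pi/2$, the squared overlap of $v_a$ and $v_b$ on the group assigned to $b$ is at most

$$o_b=\exp\Big[-\Lambda_a\min\Big\{1,\frac{(b-a)^2}{(a+1)^2}\Big\}\Big],\qquad\Lambda_a=c\Lambda r_a^{1/z}.$$

On that group, let $\xi_a$ be the normalized component of $v_a$ orthogonal to $v_b$. On all unassigned modes, let it agree with $v_a$. The resulting product vector is orthogonal to every $v_b$ with $b\ne a$, and $\chi_a^2\ge\prod_{b\ne a}(1-o_b)$.

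Take $\Lambda$ so large that $\Lambda_a\ge r_a^{1/z}\ge1$. Separating the indices with $|b-a|\le a+1$ from the rest gives

$$-\log\chi_a^2\le\frac{2(a+1)}{\sqrt{\Lambda_a}}\int_0^\infty-\log(1-e^{-x^2})\,dx+2Ke^{-\Lambda_a}.$$

The integral is finite, and $K\le(a+1)r_a\le(a+1)\Lambda_a^z$. Both terms are therefore at most $C(a+1)/\sqrt{\Lambda_a}$. ∎

*Proof of Theorem 1(a) for $|h|\le2$.* Take $\Lambda$ so large that $\chi_a\ge\mu^{(a+1)/2}$ for all $a$. For fixed $a$, Lemma S6 also gives $\chi_a\to1$ as $n\to\infty$, and hence $\|\xi_a-v_a\|\to0$. Thus $\langle v_a,v_b\rangle\to0$ and $\langle\xi_a,\xi_b\rangle\to0$ for fixed $a\ne b$.

We claim that the sequence $(m_k'Q_k)$ is $e^{-CK}$-positive. Start with $s=1$. In Hilbert–Schmidt space, define

$$u_a=\frac{(R_+')^{a+1/2}}{\sqrt{N_a}},\qquad w_a=\frac{(-1)^a(R_-')^{a+1/2}}{\sqrt{N_a}},\qquad N_a=\operatorname{Tr}(R_+')^{2a+1}.$$

Then $\|u_a\|=1$, and Lemma S4 gives $\|w_a\|\le\mu^{a+1/2}$. For real $c_0,\dots,c_K$, put

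$$x_+=\sum_ac_a\,u_a\otimes v_a,\qquad x_-=\sum_ac_a\,w_a\otimes v_a.$$

Expanding the norms shows that

$$\sum_{a,b}\frac{c_ac_b\;m'_{a+b+1}Q_{a+b+1}}{\sqrt{N_aQ_{2a+1}N_bQ_{2b+1}}}=\|x_+\|^2-\|x_-\|^2.\tag{S12}$$

The dual vectors recover the coefficients:

$$c_a\chi_a=\langle u_a\otimes\xi_a,\,x_+\rangle,\qquad\text{so}\qquad|c_a|\le\mu^{-(a+1)/2}\|x_+\|.\tag{S13}$$

Choose a constant $a_0$ with $\sum_{a\ge a_0}\mu^{a/2}\le(1-\sqrt\mu)/3$. By (S13), the terms of $x_-$ with $a\ge a_0$ have total norm at most $\frac13(1-\sqrt\mu)\|x_+\|$.

For the finitely many $a<a_0$, the vectors $u_a\otimes\xi_a$ are asymptotically orthonormal and $\chi_a\to1$. Hence $\sum_{a<a_0}c_a^2\le(1+o(1))\|x_+\|^2$. The corresponding vectors $w_a\otimes v_a$ have norm at most $\sqrt\mu$, and their mutual inner products tend to zero. These terms of $x_-$ therefore sum to a vector of norm at most $(\sqrt\mu+o(1))\|x_+\|$, uniformly in the coefficients.

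For large $n$, it follows that $\|x_-\|\le\frac12(1+\sqrt\mu)\|x_+\|$. By (S13), the form (S12) is then at least

$$c\|x_+\|^2\ge\frac{c\,\mu^{K+1}}{K+1}\sum_ac_a^2.$$

Since $N_a\ge m'_{2a+1}$, this proves (S5) for $s=1$ with $\eta=e^{-CK}$.

For $s=0$, the normalized Hankel matrix is the Gram matrix of the vectors $u_a\otimes v_a$, now with $u_a=(R')^a/\sqrt{m'_{2a}}$. There is no negative part, and (S13) gives the same bound. This proves the claim.

The constant in $e^{-CK}$ does not depend on $\Lambda$. For large $\Lambda$, the error in Lemma S5 is below $e^{-CK}/(2K+2)$, so $(m_k)$ is $\frac14e^{-CK}$-positive. After a further increase of $\Lambda$, (S11) implies (S7). A classical twin of order $K$ therefore exists. ∎

**Chains that need almost linear order.** Fix any $z\ge1$ and take $\beta=1$. Keep only the central hopping term of (11), and give the other $M=n-2$ spins the energies $\omega_j\sigma_j^+\sigma_j^-$ with $\omega_j=2(j/M)^z$. The central pair is NPT because $\sinh2>1$, and the negativity does not depend on $n$.

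Here $m_k=m_k'Q_k$ holds exactly, with $m'_k$ belonging to the central pair. The bounds (S10) and (S11) also hold, with constants depending on $z$. Lemma S6 and the proof above then apply unchanged and give twins of order $cn^{z/(z+1)}$. Large $z$ gives the claim in Section 2.3.

## Supplementary Note 4. Completion of the proof of Theorem 1

*Part (a) for $h>2$.* All $n$ mode energies lie in $[2h-4,2h+4]$, so (12) gives

$$\psi''(t)\ge\tfrac n4(2h-4)^2e^{-(2h+4)t}.$$

The left side of (6) is therefore at least $cne^{-CK}$. Theorem 3 applies with $K=\lfloor c'\log n\rfloor$ for a small constant $c'>0$.

*Part (b).* By part (a) and Theorem 2, it suffices to show that $\kappa=O(f(n))$.

For $0\le h\le2$, let $\theta_F$ be the zero of $\epsilon$ in $[0,\pi]$. Then $|\epsilon(\theta)|\ge c|\theta-\theta_F|^z$ on $[0,\pi]$, and (12) gives $\psi(t)\le C(1+nt^{-1/z})$. Take $m=\lceil n^{z/(z+1)}\rceil$ in (4).

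For $h>2$, we have $\psi(t)\le ne^{-(2h-4)t}$. Take $m=\lceil\log n/(\beta(2h-4))\rceil$.

*Part (c).* Use the normalization (11), and let $g$ be the restriction of $e^{-\beta H}$ to the one-particle sector. Put $g_0=g_{L,L}=g_{L+1,L+1}$ and $g_1=g_{L,L+1}$. As $n\to\infty$, $g_i\to e^{-2\beta h}I_i(4\beta)$, where $I_i$ is the modified Bessel function.

Compress $R$ to the span of the vacuum and the state with particles on the two sites next to the cut. Two-particle amplitudes are determinants of one-particle amplitudes, so the compression is

$$\begin{pmatrix}1&g_1\\ g_1&g_0^2-g_1^2\end{pmatrix}.$$

Its determinant has a negative limit when $I_1(4\beta)/I_0(4\beta)>1/\sqrt2$. The same condition arises for the entanglement of neighbouring spins in a strong field [21]. The ratio $I_1/I_0$ is increasing and $I_1(2.1)/I_0(2.1)>0.713$, so the condition holds for $\beta\ge0.53$.

For large $n$, this two-dimensional space thus contains a unit vector $\phi$ with $\langle\phi|R|\phi\rangle\le-c$. It contains at most two particles, so $\langle\phi|R_0|\phi\rangle\le C$. Since $R\succeq-yR_0$, we get $y\ge c/C$. Lemma S2 now bounds $\mathcal N$ away from zero. ∎
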